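\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Echo State Networks Beyond Independent Samples:\\
Precise Bias and Variance from Polylogarithmically Many Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the test error of a ridge readout on $n$ fixed nonlinear features when the training set consists of $K$ independent trajectories, each of arbitrary length and with strongly dependent samples. Under a Poincar\'e inequality, the bias and the variance are given by a fixed-point system up to an error $O(\log^2 n/K)$. No mixing or proportional scaling is assumed. This extends the theorem of Moakher, Tiomoko, Louart and Liao, which needs of the order of $n$ independent samples and gives no rate. Two new effects appear: (i) already for $K=\sqrt n$, the risk is not a function of the means and covariances of the data, and (ii) the formula can fail for $K\asymp\log n$, which is the exact threshold for trajectories of bounded operator norm. We also treat a single trajectory whose memory is almost as long as the trajectory itself.
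\end{abstract}

\section{Introduction}

An Echo State Network (ESN) drives a fixed recurrent system with an input signal and fits a linear readout to its states \cite{jaeger}. In practice the system is run on a few long signals, and every time step supplies a training pair. Consecutive pairs share nearly all of their input history, so there are far fewer independent observations than samples.

Moakher, Tiomoko, Louart and Liao \cite{source,followup} computed the limiting bias and variance of such a readout for any fixed feature map with concentrated output. They keep one state per input signal, so their $N$ samples are independent, and they take $N$ proportional to the feature dimension $n$. For independent samples, dimension-free bounds with relative error are also available \cite{cheng,misiakiewicz}.

Less is known under dependence. Exact ridge asymptotics exist for designs with Gaussian or linear dependence \cite{atanasov,moniri,lahiry}. For nonlinear dependence, Mallory, Huang and Austern \cite{mallory} prove Gaussian universality of logistic regression for blocks of fixed size, fixed dependence range and certain mixing processes. Morisset, Durmus and Hardy \cite{morisset} treat ridge regression with data augmentation through a $2\times2$ fixed point. The high-dimensional analysis of reservoir forecasts in \cite{popa} requires well-separated windows. Where these works give exact formulas, the formulas depend on the data through second moments.

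Here the blocks of dependent samples may have any length, and their number may be polylogarithmic in $n$. In this range no formula based on second moments can be correct, and our fixed point involves the whole law of one trajectory. To our knowledge, the risk had not been characterized in this regime.

The equations have the form of the coherent potential approximation and its vertex correction from the physics of disordered systems \cite{soven,velicky}; see \cite{neu} for the link with free probability. The proof starts from the usual leave-one-out argument, as in \cite{louart}. It uses the trace Poincar\'e method of Huang and Tropp \cite{huang}, and the idea from \cite{bbvh} that crossing terms are small when the covariance operator of a random matrix is small. The new work is to control these terms when the Gram matrix of the removed block does not concentrate.

\paragraph*{Contributions.}
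\begin{enumerate}
\item Theorem~\ref{thm:main} gives the risk for $K$ trajectories with error $O(\sqrt n/K)$ under fourth moments alone, and $O(\log^2n/K)$ under a Poincar\'e inequality. For trajectories of bounded norm the latter improves to $O(\log n/K)$.
\item Theorem~\ref{thm:single} transfers the formula to one trajectory with memory $o(N/\log^2n)$. The formula of \cite{source} is recovered as a special case (Corollary~\ref{cor:iid}).
\item Propositions~\ref{prop:moments} and \ref{prop:log} show that second moments do not suffice, that the rate $1/K$ is attained, and that a logarithm is necessary.
\end{enumerate}

\paragraph*{Notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_{L^k}=(\E\|M\|^k)^{1/k}$. The order $\preceq$ is the semidefinite order, and $\top$ is the transpose without conjugation. The symbol $\E_X$ integrates over $X$ only. Constants $C$ depend only on the penalty $\lambda$ and on the constant $c$ of the assumptions.

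\section{Problem Setup and Assumptions}

\begin{definition}[\textbf{Trajectory}]
Let $p=n+1$. A trajectory is a random matrix $\Xi=[\xi_1,\dots,\xi_L]\in\R^{p\times L}$ whose column $\xi_t=(z_t;y_t)$ stacks a feature $z_t\in\R^n$ and a label $y_t\in\R$.
\end{definition}

The guiding example is the teacher--student model of \cite{source} on sliding windows. For inputs $u_t\in\R^d$, a window length $T$ and a fixed map $F$, it reads
\begin{equation}\label{eq:model}
\mathbf u_t=(u_{t-T+1};\dots;u_t),\qquad z_t=F(\mathbf u_t),\qquad y_t=\theta_*^\top\mathbf u_t+\epsilon_t,
\end{equation}
with i.i.d.\ centered noise of variance $\sigma^2$, independent of the inputs. Our theorems do not need this structure.

\paragraph*{Training by Ridge Regression.}
We observe $K$ independent copies of $\Xi$, hence $N=KL$ samples, collected in $Z\in\R^{n\times N}$ and $y\in\R^N$. For $\lambda>0$, set
\[
\hat w=\Big(\frac1NZZ^\top+\lambda I\Big)^{-1}\frac1NZy,\qquad v=(-\hat w;1)\in\R^p .
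\]
The setting of \cite{source} is $L=1$.

\begin{definition}[\textbf{Out-of-Sample Risk}]
Let $\Sigma=\E[\Xi\Xi^\top]/L$. The risk is $\cR=\E[v^\top\Sigma v]$, the mean squared prediction error along a new trajectory.
\end{definition}

\begin{assumption}[\textbf{Fourth moments}]\label{as:mom}
$\E\|\Xi^\top x\|^4\le c^2L^2\|x\|^4$ for all $x\in\R^p$.
\end{assumption}

\begin{assumption}[\textbf{Poincar\'e inequality}]\label{as:poi}
$\Var\varphi(\Xi)\le cL\,\E\|\nabla\varphi(\Xi)\|_F^2$ for all smooth $\varphi$ with $\varphi(\Xi)\in L^2$.
\end{assumption}

Assumption~\ref{as:mom} holds if $\E(x^\top\xi_t)^4\le c^2\|x\|^4$ for every $t$. Up to a change of $c$, it also follows from Assumption~\ref{as:poi} and $\|\Sigma\|\le c$, by taking $\varphi=\|\Xi^\top x\|^2$.

The factor $L$ in Assumption~\ref{as:poi} permits strong dependence, even identical columns. In \eqref{eq:model}, suppose that the input path and the noise are Gaussian with bounded covariance operator, that $F$ is $O(1)$-Lipschitz, and that $\|\theta_*\|$ and $\|\E\xi_t\|$ are $O(1)$. Each column is then an $O(1)$-Lipschitz function of one standard Gaussian vector, so $\Xi$ is $O(\sqrt L)$-Lipschitz. Both assumptions therefore hold for all $T$ and $L$.

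We use two standard facts on Poincar\'e inequalities \cite{ledoux}: they pass to independent products with the same constant, and they imply that all moments are finite.

\section{Main Theoretical Results}

Let $X=\Xi/\sqrt N$, and let $e$ be the last basis vector of $\R^p$. For $G\succ0$ define
\[
S(G)=X(I_L+X^\top GX)^{-1}X^\top,\qquad P(G)=K\,\E_X S(G).
\]
Let $\bar Q\succ0$ and the symmetric matrix $\bar V$ solve
\begin{equation}\label{eq:fixed}
\bar Q^{-1}=\lambda I+P(\bar Q),\qquad
\bar V=\bar v\bar v^\top+K\,\bar Q\,\E\big[S(\bar Q)\bar VS(\bar Q)\big]\bar Q,
\qquad \bar v=\frac{\bar Qe}{e^\top\bar Qe}.
\end{equation}
By Lemma~\ref{lem:fixed} below, both solutions exist, are unique and can be found by iteration. The predicted risk is $\bar\cR=\Tr(\Sigma\bar V)$. Finally, put $\ell=2\lceil\log p\rceil+1$ and $\kappa=\|X\|_{L^{2\ell}}$.

\begin{theorem}[\textbf{Precise Risk from Dependent Samples}]\label{thm:main}
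Suppose that one of the following holds, and define $\varepsilon$ accordingly:
\begin{itemize}
\item[(a)] Assumption~\ref{as:mom}, with $\varepsilon=\sqrt p/K$;
\item[(b)] Assumptions~\ref{as:mom} and \ref{as:poi}, with $\varepsilon=\ell\min\{\ell,1+\kappa\}/K$.
\end{itemize}
Then, for all $n,K,L\ge1$,
\[
|\cR-\bar\cR|\le C\varepsilon .
\]
More generally, every real symmetric $B$ with $\|B\|\le1$ satisfies
\begin{equation}\label{eq:main}
\big|\E[v^\top Bv]-\Tr(B\bar V)\big|\le C\varepsilon,\qquad
\E\big|v^\top Bv-\Tr(B\bar V)\big|\le C(\varepsilon+K^{-1/2}).
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Bias and variance}]\label{rem:bv}
In model \eqref{eq:model}, linearity of $\hat w$ in $y$ gives $\cR=\mathcal B^2+\mathcal V+\sigma^2$. Here $\mathcal B^2$ is the risk for noiseless labels, and $\mathcal V+\sigma^2$ is $\sigma^2$ times the risk for independent standard Gaussian labels. Two applications of Theorem~\ref{thm:main} thus give $\mathcal B^2$ up to $C\varepsilon$ and $\mathcal V$ up to $C\sigma^2\varepsilon$. Only the noiseless trajectory has to satisfy the assumptions.
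\end{remark}

The proof uses three lemmas. In terms of $X$, Assumption~\ref{as:poi} is a Poincar\'e inequality with constant $c/K$. Assumption~\ref{as:mom}, applied to real and imaginary parts, gives
\begin{equation}\label{eq:four}
\|X^\top x\|_{L^4}^2\le c\|x\|^2/K\qquad(x\in\mathbb C^p).
\end{equation}

Call a $C^2$ map $P$ on positive definite matrices \emph{admissible} if
\begin{itemize}
\item it is decreasing, $0\preceq P\preceq cI$, and $P(tG)\succeq P(G)/t$ for $t\ge1$;
\item its derivative $P'(G)$ is self-adjoint for the trace inner product;
\item $\|P'(G)[D]\|\le c\|D\|/g$ and $\|P''(G)[D,D]\|\le2c\|D\|^2/g^2$ whenever $G\succeq gI$.
\end{itemize}
Our $P$ is admissible. Indeed, $S=S(G)$ satisfies $0\preceq S\preceq XX^\top$ and $S\preceq G^{-1}$, while $P'[D]=-K\E[SDS]$ and $P''[D,D]=2K\E[SDSDS]$.

\begin{lemma}[\textbf{Stability}]\label{lem:fixed}
Let $P$ be admissible. For each symmetric $\Lambda$ with $\|\Lambda-\lambda I\|\le\lambda/2$, the equation $G^{-1}=\Lambda+P(G)$ has a unique solution $G=\bar Q(\Lambda)\succ0$. The first two derivatives of $\Lambda\mapsto\bar Q(\Lambda)$ are bounded by $C$ in operator norm. With $\bar Q=\bar Q(\lambda I)$, the equation $\bar V=\bar v\bar v^\top-\bar QP'(\bar Q)[\bar V]\bar Q$ has a unique symmetric solution. It is positive semidefinite, and
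\begin{equation}\label{eq:deriv}
\Tr(B\bar V)=-\frac{e^\top\bar Q'(\lambda I)[B]\,e}{(e^\top\bar Qe)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Existence and uniqueness follow the monotonicity argument of Yates \cite{yates}. The iterates of $G\mapsto(\Lambda+P(G))^{-1}$ from $\Lambda^{-1}$ decrease and stay above $(\Lambda+cI)^{-1}$, so they converge to a solution. Given two solutions, let $t$ be minimal with $G_1\preceq tG_2$. If $t>1$, then $G_1^{-1}\succeq\Lambda+P(G_2)/t\succ G_2^{-1}/t$, contradicting minimality. Hence $G_1\preceq G_2$, and equality follows by symmetry.

At the solution, the linear map $\cL(D)=-GP'(G)[D]G$ preserves order. Differentiating $P(tG)\succeq P(G)/t$ at $t=1$ gives $-P'(G)[G]\preceq P(G)$. Therefore
\[
\cL(G)\preceq G-G\Lambda G\preceq(1-1/C)G .
\]
Since $\pm D\preceq C\|D\|G$, we get $\sum_{j\ge0}\|\cL^j\|\le C$. The implicit function theorem now gives $\bar Q'[B]=-\sum_j\cL^j(GBG)$ and the bounds on both derivatives. Also $\bar V=\sum_j\cL^j(\bar v\bar v^\top)$. Each map $D\mapsto\cL^j(GDG)$ is self-adjoint, which proves \eqref{eq:deriv}.
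\end{proof}

We will evaluate $S$ and $P$ at complex symmetric matrices. For these, the entrywise real part $\re G$ is also the Hermitian part.

\begin{lemma}\label{lem:det}
Let $G=G^\top$ be complex with $\re G\succeq\frac23U^2$ for some real $U\succ0$. Then $R=(I+X^\top GX)^{-1}$ exists, and
\[
\|R\|\le1,\qquad\|UXR\|=\|RX^\top U\|\le1,\qquad\|US(G)U\|\le3/2 .
\]
\end{lemma}

\begin{proof}
If $b=(I+X^\top GX)a$, then $\|a\|^2+\frac23\|UXa\|^2\le\re(a^*b)$. This gives $\|a\|\le\|b\|$ and $\frac23\|UXa\|^2\le\|b\|^2/4$. For $b=X^\top Ux$ it gives $\frac23\|UXa\|^2\le\|UXa\|\|x\|$.
\end{proof}

The next lemma replaces the concentration of quadratic forms.

\begin{lemma}[\textbf{Crossing terms}]\label{lem:cross}
Let Assumptions~\ref{as:mom} and \ref{as:poi} hold. Let $A$ be a centered complex symmetric random matrix, independent of $X$, with $\|A\|\le C$ and $\E|\Tr(MA)|^2\le C\|M\|_F^2/K$ for all $M$. Then
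\[
\chi(X)=\sup_{\|x\|=1}\E_A\|X^\top Ax\|^2
\]
satisfies $\|\chi\|_{L^2}\le C\ell\min\{\ell,1+\kappa\}/K$.
\end{lemma}

\begin{proof}
Splitting $A$ into real and imaginary parts, we may assume that it is real. Write $A=\sum_{a=1}^r\zeta_aW_a$, with $r\le p^2$, deterministic symmetric $W_a$, and scalar variables $\zeta_a$ orthonormal in $L^2$. Let $V_i=[W_1e_i,\dots,W_re_i]\in\R^{p\times r}$. Then $\sum_iV_iV_i^\top=\E A^2$, and $\sum_iV_i^\top V_i$ is the Gram matrix of the $W_a$. The hypotheses give
\begin{equation}\label{eq:V}
\Big\|\sum_iV_iV_i^\top\Big\|\le C,\qquad\Big\|\sum_iV_i^\top V_i\Big\|\le\frac CK .
\end{equation}
Define
\[
H_i=\begin{pmatrix}0&V_i\\V_i^\top&0\end{pmatrix},\qquad Y_t=\sum_iX_{it}H_i,\qquad
M=\sum_{t=1}^LY_t^2=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix}.
\]
Here $M_1=\E_A[AXX^\top A]$, so $\chi=\|M_1\|\le\|M\|$. The block $M_2$ is the Gram matrix of the $W_aX$. Thus $\|M_1\|\le C\|X\|^2$ and $\|M_2\|\le C\|X\|^2/K$. Moreover,
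\[
\E M=\frac1K\sum_{i,j}\Sigma_{ij}H_iH_j\preceq\frac cK\sum_iH_i^2\preceq\frac CKI .
\]
The derivative of $M$ in $X_{it}$ is $H_iY_t+Y_tH_i$. Hence
\[
\Gamma:=\sum_{i,t}(\partial_{it}M)^2\preceq2\sum_iH_iMH_i+2\sum_tY_t\Big(\sum_iH_i^2\Big)Y_t .
\]
The right side is block diagonal. Applying \eqref{eq:V} in each block yields
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le C\big(\|M_1\|/K+\|M_2\|\big)\le C\min\{\|M\|,\|X\|^2/K\}.
\end{equation}

We now use the moment method of \cite{huang}. Let $D=M(X)-M(X')$ for an independent copy $X'$, and let $\Delta=(\E\Tr D^{2\ell})^{1/2\ell}$. As $\ell$ is odd, $\E D^\ell=0$. Working in an eigenbasis of $D$, the inequality $(\sum_{j<\ell}s^jt^{\ell-1-j})^2\le\ell^2(s^{2\ell-2}+t^{2\ell-2})/2$ shows that every partial derivative satisfies
\[
\|\partial(D^\ell)\|_F^2\le\ell^2\Tr\big(D^{2\ell-2}(\partial D)^2\big).
\]
Apply the Poincar\'e inequality to each entry of $D^\ell$, sum, and use H\"older's inequality:
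\[
\Delta^{2\ell}\le\frac{c\ell^2}K\E\Big[\Tr(D^{2\ell-2})\big(\|\Gamma(X)\|+\|\Gamma(X')\|\big)\Big]
\le\frac{2c\ell^2}K(p+r)^{1/\ell}\Delta^{2\ell-2}\|\Gamma\|_{L^\ell}.
\]
The factor $(p+r)^{1/\ell}$ is bounded. By Jensen's inequality,
\[
\mu:=\|M\|_{L^{2\ell}}\le\|\E M\|+\Delta\le C/K+C\ell\big(\|\Gamma\|_{L^\ell}/K\big)^{1/2}.
\]
The first bound in \eqref{eq:Gamma} gives $\mu\le C/K+C\ell\sqrt{\mu/K}$, hence $\mu\le C\ell^2/K$. The second gives $\mu\le C(1+\ell\kappa)/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\|\Sigma\|\le c$, it suffices to prove \eqref{eq:main}. We have $\lambda\|\hat w\|^2\le\|y\|^2/N$, so $\E\|v\|^2\le C$. Also $\Tr\bar V\le C$ by \eqref{eq:deriv}. We may therefore assume that $\varepsilon$ is below a small constant. In both cases $1/K\le\varepsilon$, so $K$ is large. Below, $x,x'$ denote deterministic complex unit vectors.

\emph{Step 1: removing one trajectory.}
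For complex $|\tau|\le\lambda/4$, let $\Lambda=\lambda I+\tau B$. Let $X=X_1,X_2,\dots,X_K$ be the normalized trajectories and $\cX=[X_2,\dots,X_K]$. Set
\[
Q=(\Lambda+\cX\cX^\top)^{-1},\qquad Q_+=(Q^{-1}+XX^\top)^{-1},\qquad G=\E Q,\qquad A=Q-G .
\]
With $U=(\lambda I+\cX\cX^\top)^{-1/2}$ and $\Omega=(I+\tau UBU)^{-1}$, we have $Q=U\Omega U$ and $\|\Omega-I\|\le1/3$. Thus $\|Q\|\le C$ and $\re Q\succeq\frac23U^2$. Operator convexity of the inverse gives $\re G\succeq\frac23(\lambda+c)^{-1}I$, so $\|G^{-1}\|\le C$. Lemma~\ref{lem:det} applies to both $Q$ and $G$. For all vectors $a,b$ it gives
\begin{equation}\label{eq:Sbounds}
|a^\top S(Q)b|\le\|X^\top a\|\|X^\top b\|,\qquad\|S(G)a\|\le C\|X^\top a\| .
\end{equation}
In particular $\|P(Q)\|\le c$.

By the Woodbury identity, $Q_+=Q-QS(Q)Q$ and $XX^\top Q_+=S(Q)Q$. With \eqref{eq:four} and \eqref{eq:Sbounds}, the first identity gives $\E|x'^\top(Q_+-Q)x|^2\le C/K^2$. The same bound holds when a further trajectory is removed from $Q$. By Jensen's inequality and the Efron--Stein inequality,
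\begin{equation}\label{eq:ES}
\|\E Q_+-G\|\le C/K,\qquad\Var(x'^\top Q_+x)+\E|x'^\top Ax|^2\le C/K .
\end{equation}
Take expectations in $I=\Lambda Q_++\sum_kX_kX_k^\top Q_+$. By exchangeability, $I=\Lambda\E Q_++\E[P(Q)Q]$. Hence the residual $\cE(\tau)=G^{-1}-\Lambda-P(G)$ satisfies
\begin{equation}\label{eq:res}
\|\cE(\tau)\|\le C\big\|\E[(P(Q)-P(G))Q]\big\|+C/K .
\end{equation}
We will show that $\|\cE(\tau)\|\le C\varepsilon$. The resolvent identity gives
\begin{equation}\label{eq:expand}
S(Q)-S(G)=-S(G)AS(Q)=-S(G)AS(G)+S(G)AS(Q)AS(G).
\end{equation}
Define $\chi$ as in Lemma~\ref{lem:cross}. The vector $S(G)x$ depends only on $X$, so \eqref{eq:four}, \eqref{eq:Sbounds} and Cauchy--Schwarz yield
\begin{equation}\label{eq:key}
K\,\E\|X^\top AS(G)x\|^2\le CK\,\E\big[\chi\,\|X^\top x\|^2\big]\le C\|\chi\|_{L^2}.
\end{equation}

\emph{Step 2: case (a).}
Apply \eqref{eq:ES} to each column of $X$ to get $\chi\le C\|X\|_F^2/K$. By \eqref{eq:four}, $\|\chi\|_{L^2}\le Cp/K^2$. The first form of \eqref{eq:expand}, together with \eqref{eq:Sbounds} and \eqref{eq:key}, gives
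\[
\big|x'^\top\E[(P(Q)-P(G))Q]x\big|\le K\,\E\big[\|X^\top AS(G)x'\|\,\|X^\top Qx\|\big]\le C\|\chi\|_{L^2}^{1/2}\le C\varepsilon .
\]

\emph{Step 3: case (b), the mean of $P(Q)$.}
As a function of $\cX$, the resolvent has differential
\begin{equation}\label{eq:dQ}
dQ=U\,J(d\cX)\,U,\qquad J(d\cX)=-\Omega U(d\cX\,\cX^\top+\cX\,d\cX^\top)U\Omega .
\end{equation}
Since $\|U\cX\|\le1$, we have $\|J(d\cX)\|_F\le C\|d\cX\|_F$. The Poincar\'e inequality for $\cX$ then gives $\E|\Tr(MA)|^2\le C\|M\|_F^2/K$. By Lemma~\ref{lem:cross}, $\|\chi\|_{L^2}\le C\varepsilon$. In the second form of \eqref{eq:expand}, the term linear in $A$ has mean zero. Bounding the other term by \eqref{eq:Sbounds} and \eqref{eq:key}, we obtain
\begin{equation}\label{eq:meanP}
\|\E P(Q)-P(G)\|\le C\varepsilon .
\end{equation}

\emph{Step 4: case (b), the fluctuations of $P(Q)$.}
We claim that
\begin{equation}\label{eq:fluctP}
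\E\|(P(Q)-\E P(Q))x\|^2\le C/K^2 .
\end{equation}
Fix $\cX$, and write $S=S(Q)$, $R=(I+X^\top QX)^{-1}$, $\bar S=\E_XS=P(Q)/K$ and $\tilde S=S-\bar S$. The differential of $S$ in $X$ is $(I-SQ)\,dX\,RX^\top+XR\,dX^\top(I-QS)$. For a fixed complex matrix $M$, the gradient of $\Tr(MSU)$ therefore has norm at most
\[
\|RX^\top UM(I-SQ)\|_F+\|(I-QS)UMXR\|_F\le\|X^\top UM\|_F+C\|MX\|_F .
\]
Here we used Lemma~\ref{lem:det} together with $SQ=X(RX^\top U)\Omega U$ and $QSU=U\Omega(USU)$. The Poincar\'e inequality and \eqref{eq:four} give $\E_X|\Tr(M\tilde SU)|^2\le C\|M\|_F^2/K^2$. By duality, every square-integrable scalar $\zeta=\zeta(X)$ satisfies
\begin{equation}\label{eq:dual}
\|\E_X[\zeta\,\tilde SU]\|_F^2\le CK^{-2}\,\E_X|\zeta|^2 .
\end{equation}

Now let $\cX$ vary. We have $d\bar S=-\bar S\,dQ\,\bar S-\E_X[\tilde S\,dQ\,\tilde S]$. The first term would cost a factor of the dimension in the Poincar\'e inequality, and we remove it by a change of variable. As $K$ is large, $\|\bar SQ\|\le1/2$. Let $Y=(I-\bar SQ)^{-1}$ and $\Phi=Y\bar S$. Then $\|K\Phi-P(Q)\|\le C/K$. Using $Y\bar S=\bar SY^\top$ and $I+Q\bar SY^\top=Y^\top$, we find
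\[
d\Phi=Y(d\bar S+\bar S\,dQ\,\bar S)Y^\top=-Y\,\E_X[\tilde S\,dQ\,\tilde S]\,Y^\top .
\]
Insert \eqref{eq:dQ} and put $\zeta_j=e_j^\top U\tilde SY^\top x$. Composing with the bounded maps $J$ and $Y$ increases a Hilbert--Schmidt norm by at most a constant factor. Summing over the entries $\iota$ of $\cX$, we get
\[
\sum_\iota\|\partial_\iota\Phi\,x\|^2
\le C\sum_{i,j}\big\|\E_X[\tilde SUe_ie_j^\top U\tilde SY^\top x]\big\|^2
=C\sum_j\|\E_X[\zeta_j\tilde SU]\|_F^2\le\frac C{K^3}.
\]
The last step uses \eqref{eq:dual} and
\[
\sum_j\E_X|\zeta_j|^2\le\E_X\|USY^\top x\|^2\le\E_X\|X^\top Y^\top x\|^2\le C/K .
\]
The Poincar\'e inequality for $\cX$ gives $\E\|(\Phi-\E\Phi)x\|^2\le C/K^4$, which proves \eqref{eq:fluctP}. Finally,
\[
\E[(P(Q)-P(G))Q]=(\E P(Q)-P(G))G+\E[(P(Q)-\E P(Q))Q].
\]
As $P(Q)$ is symmetric, \eqref{eq:res}, \eqref{eq:meanP} and \eqref{eq:fluctP} give $\|\cE(\tau)\|\le C\varepsilon$ in case (b) too.

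\emph{Step 5: differentiating in $\tau$.}
The map $\cE$ is holomorphic on $|\tau|<\lambda/4$, so Cauchy's estimate gives $\|\cE'(0)\|\le C\varepsilon$. For real $\tau$, uniqueness in Lemma~\ref{lem:fixed} yields the exact identity
\[
G(\tau)=\bar Q\big(\lambda I+\tau B+\cE(\tau)\big).
\]
By the derivative bounds of that lemma, $G(0)=\bar Q+O(\varepsilon)$ and $G'(0)=\bar Q'(\lambda I)[B]+O(\varepsilon)$. At $\tau=0$, let
\[
q=e^\top Q_+e,\qquad a=e^\top Q_+BQ_+e=-\partial_\tau(e^\top Q_+e).
\]
The bounds \eqref{eq:ES} hold on the whole disc, so by Cauchy's formula they pass to derivatives at $0$. Thus
\begin{equation}\label{eq:qa}
\E q=e^\top\bar Qe+O(\varepsilon),\qquad\E a=-e^\top\bar Q'(\lambda I)[B]e+O(\varepsilon),\qquad\Var q+\Var a\le C/K .
\end{equation}

\emph{Step 6: the readout.}
Block inversion gives $v=Q_+e/q$, so $v^\top Bv=a/q^2$. Let $s=\|y\|^2/N$. By \eqref{eq:four}, $\E s\le c$ and $\Var s\le c^2/K$. We have $(\lambda+s)^{-1}\le q\le1/\lambda$ and $|a|\le q/\lambda$. Hence $|a|/q^2\le1+s/\lambda$ and $\E q^2\ge(\lambda+c)^{-2}$.

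The variable $\eta=1-q^2/\E q^2$ is centered, with $|\eta|\le C$ and $\E\eta^2\le C/K$. It satisfies
\[
\frac a{q^2}-\frac a{\E q^2}=\frac a{q^2}\,\eta=\frac{a\eta}{\E q^2}+\frac a{q^2}\,\eta^2 .
\]
The middle expression has $L^1$ norm at most $CK^{-1/2}$. The right side has mean $O(1/K)$, because $|\E[a\eta]|\le\sqrt{\Var a}\,\|\eta\|_{L^2}$ and $\E[s\eta^2]\le\E s\,\E\eta^2+C\sqrt{\Var s}\,\|\eta\|_{L^2}$. By \eqref{eq:qa} and \eqref{eq:deriv}, $a/\E q^2$ has mean $\Tr(B\bar V)+O(\varepsilon)$ and variance $O(1/K)$. This proves \eqref{eq:main}.
\end{proof}

Because Theorem~\ref{thm:main} allows very long blocks, it also describes a single run. A process is \emph{$m$-dependent} if $(\xi_s)_{s\le t}$ and $(\xi_s)_{s>t+m}$ are independent for every $t$. For i.i.d.\ inputs, model \eqref{eq:model} has $m=T-1$.

\begin{theorem}[\textbf{Risk from a Single Trajectory}]\label{thm:single}
Let $(\xi_t)_{t\in\mathbb Z}$ be stationary and $m$-dependent, with $\E(x^\top\xi_0)^4\le c^2\|x\|^4$ for all $x$. Train the readout on $\xi_1,\dots,\xi_N$, and let $\nu=\|Z\|_{L^4}/\sqrt N$. Choose $L\ge\max\{m,1\}$ such that $K=\lfloor N/(L+m)\rfloor-1\ge1$. Let $\bar\cR$ and $\varepsilon$ be those of Theorem~\ref{thm:main} for $K$ independent copies of $[\xi_1,\dots,\xi_L]$. Then
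\[
|\cR-\bar\cR|\le C\Big(\varepsilon+K^{-1/2}+(1+\nu)\sqrt{m/L}\Big).
\]
In particular, if $\nu=O(1)$, segments satisfy Assumption~\ref{as:poi}, and $(m+1)\log^2p=o(N)$, then a suitable $L$ makes the error vanish.
\end{theorem}

\begin{proof}
We use Bernstein's classical big and small blocks, with a random shift. Let $t_0$ be uniform on $\{1,\dots,L+m\}$ and independent of the data. Split $\mathbb Z$ into alternating segments of length $L$ and gaps of length $m$, with a segment starting at $t_0$. The $K$ periods starting at $t_0$ lie in $[1,N]$ and miss fewer than $2(L+m)$ of its indices. Call their segments \emph{kept}. Let $\mathcal D$ be the set of gap indices in $[1,N]$, and let $\mathcal J$ be the set of remaining indices that are not kept.

Let $w_1$ be the readout after deleting $\mathcal D$, and $w_2$ the readout after also deleting $\mathcal J$, both with the normalization $1/N$. Let $w_3$ be the readout on the kept segments with normalization $1/(KL)$. Given $t_0$, the kept segments are i.i.d., so Theorem~\ref{thm:main} applies to $w_3$.

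The residual $b=y-Z^\top\hat w$ satisfies $\|b\|\le\|y\|$ and does not depend on $t_0$. The normal equations give $\|\hat w-w_1\|\le\|Z_{\mathcal D}b_{\mathcal D}\|/(\lambda N)$. Each index lies in $\mathcal D$ with probability $m/(L+m)$. Hence
\[
\E\|\hat w-w_1\|^2\le\frac m{\lambda^2LN^2}\,\E\big[\|Z\|^2\|y\|^2\big]\le C\nu^2\frac mL .
\]
Next, $w_1-w_2=Q_1Z_{\mathcal J}(y_{\mathcal J}-Z_{\mathcal J}^\top w_2)/N$, where $Q_1$ is the resolvent defining $w_1$. We have $\|Q_1Z_{\mathcal J}\|^2\le N/\lambda$. Given $t_0$, the samples in $\mathcal J$ are independent of $w_2$. Therefore $\E\|w_1-w_2\|^2\le C|\mathcal J|_{\max}/N\le C/K$, where $|\mathcal J|_{\max}\le2(L+m)$.

Finally, $w_2$ is obtained from $w_3$ by replacing $\lambda$ with $\lambda N/(KL)$. Thus
\[
\|w_2-w_3\|\le(1-KL/N)\|w_3\|\le(2/K+m/L)\|w_3\| .
\]
All four readouts are bounded in $L^2$, so the risks of $\hat w$ and $w_3$ differ by at most $C\|\hat w-w_3\|_{L^2}$.
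\end{proof}

For shorter memory, the system \eqref{eq:fixed} reduces to second moments. Let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$, and let
\[
f(\omega)=\sum_{|h|\le m}\E[\xi_h\xi_0^\top]\cos(h\omega),\qquad\text{so that}\quad f\succeq0,\quad\langle f\rangle=\Sigma .
\]
Define $Q_\circ\succ0$, $\delta$, $\alpha$ and $v_\circ=Q_\circ e/(e^\top Q_\circ e)$ by
\[
Q_\circ^{-1}=\lambda I+\Big\langle\frac f{1+\delta}\Big\rangle,\qquad
\delta(\omega)=\frac{\Tr(Q_\circ f(\omega))}N,\qquad
\alpha(\omega,\omega')=\frac{\Tr(f(\omega)Q_\circ f(\omega')Q_\circ)}{N(1+\delta(\omega'))^2}.
\]
Frequency-dependent equations of this type are familiar for linear time series \cite{liu,atanasov}.

\begin{corollary}[\textbf{Short Memory}]\label{cor:freq}
In Theorem~\ref{thm:single}, let $N\to\infty$ with $n=O(N)$ and $m=o(\sqrt N)$. Assume that $\E\xi_0=0$, that either $m=0$ or $\nu=O(1)$, and that $\Var(\xi_s^\top B\xi_t)=O(N)$ uniformly over $s,t$ and symmetric $B$ with $\|B\|\le1$. Then $\cR=\langle r\rangle+o(1)$, where $r$ is the unique continuous solution of
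\[
r(\omega)=v_\circ^\top f(\omega)v_\circ+\langle\alpha(\omega,\cdot)\,r(\cdot)\rangle .
\]
\end{corollary}

\begin{proof}
Choose $L=o(\sqrt N)$ with $m/L\to0$. Then $\sqrt p/K\to0$, so $\cR-\bar\cR\to0$ by case (a). The map $P_\circ(G)=\langle f/(1+\Tr(Gf)/N)\rangle$ is admissible, since $|\Tr(Df)|\le\|D\|\Tr(Gf)/g$ for $G\succeq gI$. We show that $\|P(G)-P_\circ(G)\|\to0$ uniformly over $0\prec G\preceq(2/\lambda)I$.

Fix a real unit vector $x$. Let $a_t=x^\top\xi_t$ and $a=(a_1,\dots,a_L)$, so that
\[
x^\top P(G)x=\E[a^\top(I+X^\top GX)^{-1}a]/L .
\]
The matrix $\Delta=\E[X^\top GX]$ is Toeplitz with bandwidth $m$ and symbol $\gamma=\Tr(Gf)/(KL)$. By hypothesis, $\E\|X^\top GX-\Delta\|_F^2=O(L^2/N)$. By Cauchy--Schwarz, replacing $X^\top GX$ with $\Delta$ therefore costs $O(L/\sqrt N)$.

Let $(\beta_t)$ be the stationary process obtained by filtering $(a_t)_{t\in\mathbb Z}$ with frequency response $1/(1+\gamma)$. Then $\E\beta_t^2\le c$. On $[1,L]$ we have $a=(I+\Delta)\beta+\zeta$, where $\zeta$ comes from the $2m$ adjacent values of $\beta$. Hence $\E\|\zeta\|^2\le2mc\|\gamma\|_\infty^2$, which is zero if $m=0$. Otherwise $\|\gamma\|_\infty=O(1)$, because
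\[
N\Tr f(\omega)+O(m^2p)=\E\Big\|\sum_{t=1}^Ne^{it\omega}\xi_t\Big\|^2\le N^2(\nu^2+c).
\]
It follows that $x^\top P(G)x=\E[a_0\beta_0]+o(1)=\langle x^\top fx/(1+\gamma)\rangle+o(1)$. Since $KL/N\to1$, the uniform convergence follows.

Let $Q_\circ(\Lambda)$ and $V_\circ$ be given by Lemma~\ref{lem:fixed} for $P_\circ$. By uniqueness, $Q_\circ(\Lambda)=\bar Q(\Lambda+o(1))=\bar Q(\Lambda)+o(1)$ uniformly near $\lambda I$. Both maps have bounded second derivatives, so their first derivatives at $\lambda I$ also differ by $o(1)$. By \eqref{eq:deriv}, $\bar\cR=\Tr(\Sigma V_\circ)+o(1)$. The relations
\[
r=\Tr(fV_\circ),\qquad V_\circ=v_\circ v_\circ^\top+\frac1NQ_\circ\Big\langle\frac{rf}{(1+\delta)^2}\Big\rangle Q_\circ
\]
match solutions of the integral equation one-to-one with solutions of the matrix equation, and $\Tr(\Sigma V_\circ)=\langle r\rangle$.
\end{proof}

The case $m=0$ gives the main theorem of \cite{source}. We add two normalizations that are not stated there. The first appears in \cite{followup}.

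\begin{corollary}[\textbf{Independent Samples}]\label{cor:iid}
Consider \eqref{eq:model} with $L=1$, fixed $\sigma$ and $n=O(N)$. Suppose that $z$ satisfies the concentration hypothesis of \cite{source}, or only that its $1$-Lipschitz functions have uniformly bounded fourth central moments. Suppose also that $\|\E z\|=O(1)$ and $\E(\theta_*^\top\mathbf u)^4=O(1)$. With $\Sigma_z=\E[zz^\top]$, let
\[
Q_z=\Big(\frac{\Sigma_z}{1+\delta_z}+\lambda I\Big)^{-1},\qquad
\delta_z=\frac{\Tr(\Sigma_zQ_z)}N,\qquad
\alpha_z=\frac{\|\Sigma_zQ_z\|_F^2}{N(1+\delta_z)^2}.
\]
Then, for a generic pair $(z,y)$ and as $N\to\infty$,
\[
\cR=\frac1{1-\alpha_z}\,\E\Big(y-\frac{z^\top Q_z\E[zy]}{1+\delta_z}\Big)^2+o(1).
\]
Expanding the square gives the bias of \cite{source} and the variance $\sigma^2\alpha_z/(1-\alpha_z)$.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:bv} we may take Gaussian noise. For $0\preceq B\preceq I$, the function $\|B^{1/2}z\|$ is $1$-Lipschitz with mean $O(\sqrt n)$, so $\Var(z^\top Bz)=O(n)$. Terms involving $y$ have bounded variance, and $\E(\xi_s^\top B\xi_t)^2=O(p)$ for distinct samples. Multiplying each sample by an independent sign centers it without changing these bounds or the risk.

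Corollary~\ref{cor:freq} now applies with $f\equiv\Sigma$ and gives $\cR=v_\circ^\top\Sigma v_\circ/(1-\alpha)+o(1)$. If $\mu_j$ are the eigenvalues of $\Sigma$ and $h_j=\mu_j/(\mu_j+\lambda(1+\delta))$, then
\[
\frac\delta{1+\delta}=\frac1N\sum_jh_j,\qquad\alpha=\frac1N\sum_jh_j^2\le\frac\delta{1+\delta},\qquad\delta=O(1).
\]
The same equations with $\Sigma_z$ define $\delta_z$ and $\alpha_z$. By interlacing, passing to $\Sigma_z$ changes each average by at most $1/N$. In the first equation the left side increases in $\delta$ at a rate bounded below, while the right side decreases. Hence $|\delta-\delta_z|+|\alpha-\alpha_z|=O(1/N)$. Block inversion gives $v_\circ=(-Q_z\E[zy]/(1+\delta_z);1)+O(1/N)$.
\end{proof}

\section{Insights and Examples}

\subsection{Which Single-Run ESNs Are Covered?}

Let $F$ return the state of $x_t=\tanh(Wx_{t-1}+W_{\rm in}u_t)$ after $T$ steps from zero. Take any fixed weights with $\|W\|\le\rho<1$ and $\|W_{\rm in}\|\le1$, i.i.d.\ inputs $u_t\sim\mathcal N(0,I_d)$, Gaussian noise and $\|\theta_*\|\le1$. For two input paths,
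\[
\|z_t-z_t'\|\le\sum_{j<T}\rho^j\|u_{t-j}-u_{t-j}'\| .
\]
By Young's inequality, $Z$ is a $(1-\rho)^{-1}$-Lipschitz function of the inputs. It is also odd, hence centered. Both assumptions hold, and Gaussian concentration with a net argument gives $\nu^2=O(1+n/N)$. For $n=O(N)$ and any input dimension $d$, Theorem~\ref{thm:single} therefore determines the single-run risk for all window lengths $T=o(N/\log^2N)$.

\subsection{Why Are Covariances Not Enough?}

\begin{proposition}\label{prop:moments}
Let $K=L\to\infty$ and $n=N=L^2$. There are two trajectory laws that satisfy Assumptions~\ref{as:mom} and \ref{as:poi} with a fixed $c$, whose entries are centered, uncorrelated and of unit variance, and whose risks have different limits for every $\lambda>0$.
\end{proposition}

\begin{proof}
For i.i.d.\ standard Gaussian entries, Corollary~\ref{cor:iid} gives $\cR\to1/(1-\alpha_z)>1$, with $\alpha_z$ depending only on $\lambda$.

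For the second law, let $y\in\R^L$ be uniform on the sphere of radius $\sqrt L$. Let $H$ be an independent standard Gaussian $n\times L$ matrix conditioned on the convex set $\{\|H\|\le3\sqrt n\}$, whose probability tends to one. Their Poincar\'e constants are at most $2$ and $1$, the latter by the Brascamp--Lieb inequality \cite{brascamp}. Take labels $y$ and features
\[
Z=\varsigma H(I-yy^\top/L).
\]
The law of $H$ is invariant under sign changes and permutations of rows and columns. The entries of $\Xi$ are therefore centered and uncorrelated, and have unit variance for a suitable $\varsigma\to1$. On the support, the map $(H,y)\mapsto\Xi$ has derivative of norm $O(1+\sqrt{n/L})=O(\sqrt L)$. Both assumptions follow. Since $Zy=0$ on every trajectory, $\hat w=0$ and $\cR=1$.
\end{proof}

The system \eqref{eq:fixed} detects this difference. For the second law, $XX^\top$ and $\bar Q$ are block diagonal in features and label. With $\bar q=e^\top\bar Qe$ we get $S(\bar Q)e=e/(K+\bar q)$, and so
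\[
\bar\cR=\Big(1-\frac{K\bar q^2}{(K+\bar q)^2}\Big)^{-1}.
\]
Thus $\bar\cR-\cR\asymp1/K$, and the power of $K$ in Theorem~\ref{thm:main}(b) cannot be improved.

\subsection{How Many Trajectories Are Needed?}

When $\kappa=O(1)$, Theorem~\ref{thm:main}(b) is asymptotically exact as soon as $K/\log p\to\infty$. This threshold has the right order.

\begin{proposition}\label{prop:log}
There are trajectory laws that satisfy Assumptions~\ref{as:mom} and \ref{as:poi} with a fixed $c$, with $\kappa=O(1)$ and $K\sim\frac12\log n\to\infty$, such that for $\lambda=1$
\[
\cR\to1+\frac1{4\sqrt3}\approx1.144,\qquad\bar\cR\to\frac12+\frac3{2\sqrt5}\approx1.171 .
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Let $J=\lceil e^{2K}\rceil$, $n=JK$ and $L=J(K+1)$. For $j\le J$, draw independently $a_j$ uniform on the unit sphere of $\R^K$ and a standard exponential variable $\zeta_j$. Put
\[
\phi_j=\min\{1,(\zeta_j/K-1)_+\},\qquad\psi_j=\varsigma K^{-1/2}\min\{1,(\zeta_j-2K)_+\},
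\]
where $\varsigma\asymp1$ is chosen so that $KJ\,\E\psi_j^2=1$. Then $\mathbb P(\phi_j\ne0)=e^{-K}$ and $\mathbb P(\psi_j\ne0)=e^{-2K}$, and $\psi_j\ne0$ implies $\phi_j=1$. Fix a unit vector $h\in\R^K$. The feature part of $X$ is block diagonal with blocks $X^{(j)}=[a_j,\ \phi_jI_K]$. Its label row $b^\top$ has blocks $b_j=(0;\psi_jh)$.

The Poincar\'e constants of $a_j$ and $\zeta_j$ are $1/(K-1)$ and $4$, and $X$ is $O(K^{-1/2})$-Lipschitz in $\zeta$. So Assumption~\ref{as:poi} holds. The feature block of $\Sigma=K\E[XX^\top]$ is $(1+K\E\phi_1^2)I$, and its label entry is $1$. Its off-diagonal block has norm $K\sqrt J\,\E\psi_1=O(\sqrt Ke^{-K})$. Hence $\Sigma=I+o(1)$, and Assumption~\ref{as:mom} holds.

The number $N_*$ of indices with $\psi_j\ne0$ is binomial with mean at most $2$, so $\|N_*\|_{L^\ell}=O(\ell)=O(K)$. Since $\|X\|^2\le2+\varsigma^2N_*/K$, we get $\kappa=O(1)$.

\emph{The true risk.} Fix a block and index the trajectories by $k$. The corresponding block of $\hat w$ is
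\[
\Big(\sum_k\psi_k\Big)\Big(\big(1+\sum_k\phi_k^2\big)I+H\Big)^{-1}h,\qquad H=\sum_{k=1}^Ka_ka_k^\top .
\]
We have $(\sum_k\psi_k)^2\le K\sum_k\psi_k^2$. Summed over the blocks, the event that two or more $\phi_k$ are nonzero thus contributes $O(K^2e^{-K})$ to $\E\|\hat w\|^2$. The matrix $H$ is rotation invariant and independent of the $\zeta_k$. Therefore
\[
\E\|\hat w\|^2=\frac1K\E\Tr(2I+H)^{-2}+o(1).
\]
By the Marchenko--Pastur theorem \cite{mp}, the spectral distribution of $H$ converges to a law $\pi$ with
\[
s(t):=\int\frac{\pi(dx)}{t+x}=\frac{\sqrt{1+4/t}-1}2,\qquad\frac1{s(t)}=t+\frac1{1+s(t)} .
\]
Since $\Sigma=I+o(1)$, we conclude that $\cR\to1-s'(2)=1+1/(4\sqrt3)$.

\emph{The predicted risk.} We claim that $P(gI)=(1+g)^{-1}I+o(1)$ in operator norm, uniformly for bounded $g>0$. By \eqref{eq:four}, deleting the term $g\,bb^\top$ from $I+gX^\top X$ changes $P(gI)$ by $O(1/K)$. After this deletion the inverse is block diagonal.

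Each feature block of $S$ has norm at most $2$ and equals $a_ja_j^\top/(1+g)$ when $\phi_j=0$. So the feature part of $P$ is $(1+g)^{-1}I+O(Ke^{-K})$. The off-diagonal part has norm at most $\sqrt2K\sqrt J\,\E\psi_1=o(1)$. When $\psi_j\ne0$ we have $X^{(j)}b_j=\psi_jh$, and block $j$ contributes
\[
\psi_j^2\Big[1-g\,h^\top\big((1+g)I+g\,a_ja_j^\top\big)^{-1}h\Big]
=\psi_j^2\Big[\frac1{1+g}+O\big((h^\top a_j)^2\big)\Big]
\]
to the label entry of $S$. As $\E(h^\top a_j)^2=1/K$, the claim follows.

By Lemma~\ref{lem:fixed}, $\bar Q(tI)=s(t)I+o(1)$ uniformly near $t=1$. Second derivatives are bounded, so first derivatives converge as well. Formula \eqref{eq:deriv} gives $\bar\cR\to-s'(1)/s(1)^2=\frac12+\frac3{2\sqrt5}$.
\end{proof}

\section{Concluding remarks}

A polylogarithmic number of independent trajectories is enough for the bias and variance of a ridge readout to be determined by the system \eqref{eq:fixed}. The system reduces to the formula of \cite{source} for independent samples, and it remains valid where the Gaussian model with the same covariances gives the wrong answer.

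Some questions remain open. Without a bound on $\kappa$, we do not know whether the threshold for $K$ is $\log n$, $\log^2n$ or in between. Our constants depend on $\lambda$, so the ridgeless limit is not covered. Finally, the laws in Propositions~\ref{prop:moments} and \ref{prop:log} show sharpness under our assumptions but are not generated by reservoirs, and it would be useful to know which reservoirs display the same effects.

\end{document}
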